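\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\Lip}{\operatorname{Lip}}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Sharp Convergence Rates for Singularly Perturbed Nonlocal HJB Equations Above and Below the Critical Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the value function of a slow-fast control problem driven by additive, rotationally symmetric stable noises, with index $\alpha_1\in(0,2)$ in the slow variable and $\alpha_2\in(0,2)$ in the fast one. The slow drift and the costs are bounded and Lipschitz, and the control need not be separated from the fast variable. The fast drift is uncontrolled, Lipschitz and dissipative, and has bounded second derivatives if $\alpha_1>1$. Up to an exponentially decaying terminal layer, the value function converges to the solution of the effective nonlocal Hamilton-Jacobi-Bellman equation at the rate $\eps$ if $\alpha_1>1$, $\eps\log(1/\eps)$ if $\alpha_1=1$, and $\eps^{1/(2-\alpha_1)}$ if $\alpha_1<1$. These rates are optimal in this class for $\alpha_1\ne1$, and optimal up to the logarithm for $\alpha_1=1$. For $\alpha_1<1$ the effective solution can have kinks. The proof then rests on a strict supersolution built from Littlewood-Paley blocks and on a one-sided second difference estimate produced by the jumps.
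\end{abstract}

\section{Introduction.}

This paper determines how fast the optimal value of a slow-fast system with stable noises approaches its averaged limit. The state $(X^\eps,Y^\eps)\in\R^n\times\R^m$ solves
\begin{equation}\label{sys}
\left\{
\begin{aligned}
dX^\eps_s&=b(X^\eps_s,Y^\eps_s,v_s)\,ds+dZ^1_s, & X^\eps_t&=x,\\
dY^\eps_s&=\eps^{-1}c(X^\eps_s,Y^\eps_s)\,ds+\eps^{-1/\alpha_2}dZ^2_s, & Y^\eps_t&=y.
\end{aligned}\right.
\end{equation}
Here $Z^1,Z^2$ are independent L\'evy processes with $\E e^{i\xi\cdot Z^k_s}=e^{-s|\xi|^{\alpha_k}}$ and $0<\alpha_k<2$. The control $v$ belongs to the set $\mathcal U$ of processes that take values in a compact metric space $U$ and are progressively measurable for the filtration $(\mathcal F_s)$ of the noises. For a discount rate $\lambda\ge0$, the payoff and the value function are
\begin{equation}\label{payoff}
J^\eps(v)=\E\Big[e^{-\lambda(T-t)}g(X^\eps_T,Y^\eps_T)-\int_t^Te^{-\lambda(s-t)}L(X^\eps_s,Y^\eps_s,v_s)\,ds\Big],
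\qquad u^\eps(t,x,y)=\sup_{v\in\mathcal U}J^\eps(v).
\end{equation}

Without control, averaging goes back to Khasminskii \cite{Kh}. For $\alpha_1=\alpha_2\in(1,2)$, Sun, Xie and Xie \cite{SXX} proved weak order one, assuming that $b$ is bounded and that the coefficients and the test function have more than two derivatives. More general couplings and multiplicative noises are treated in \cite{Yin,YY}.

With control, the problem is a singular perturbation of the Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{hjb}
\partial_tu^\eps+Au^\eps+\eps^{-1}\cL_xu^\eps+H(x,y,\nabla_xu^\eps)-\lambda u^\eps=0,\qquad u^\eps(T)=g,
\end{equation}
where $A=-(-\Delta_x)^{\alpha_1/2}$, $\cL_x=-(-\Delta_y)^{\alpha_2/2}+c(x,y)\cdot\nabla_y$, and
\[
H(x,y,p)=\max_{v\in U}\,[\,b(x,y,v)\cdot p-L(x,y,v)\,].
\]
Convergence theorems for problems of this type were proved by viscosity methods in \cite{AB,BCS,BK}. Ghilli and Marchi \cite{GM} obtained rates for local equations with a fast operator of Ornstein-Uhlenbeck type. For the related problem of periodic homogenization of nonlocal Bellman equations, rates are derived in \cite{RT,CRT} from classical regularity of the effective solution.

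The closest work is that of Q.~Zhang, Y.~Zhang and A.~Zhang \cite{ZZZ}, who studied \eqref{sys}--\eqref{hjb} for $\alpha_1,\alpha_2\in(1,2)$. Their main theorem estimates the error in the value function for smooth data, a terminal payoff $g=g(x)$, and the separated structure
\begin{equation}\label{sep}
b=b_1(x,v)+b_2(x,y),\qquad L=L_1(x,v)+L_2(x,y).
\end{equation}
The exponent reached in their proof is smaller than $2/3$ and tends to zero as $\alpha_2\downarrow1$; see Remark \ref{compare}. They leave open the case of indices below one, and the question of rates for less regular coefficients.

There are two obstacles to going further. Without \eqref{sep}, a good control reacts to the fast variable, so one cannot compare the two systems under the same control. Moreover, the fluctuations of the drift act like a viscosity of size $\eps$, whose effect involves second derivatives of the effective solution. For $\alpha_1<1$, solutions of fractional Hamilton-Jacobi equations need not even be $C^1$ \cite[Section 8]{Si}. Mollifying at scale $h$ leads to an error $h+\eps/h$, which is at best $\sqrt\eps$.

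In this work we obtain, for bounded Lipschitz $b,L,g$ and without \eqref{sep}, the rate
\begin{equation}\label{rate}
R(\eps)=\begin{cases}
\eps, & 1<\alpha_1<2,\\
\eps\log(1/\eps), & \alpha_1=1,\\
\eps^{1/(2-\alpha_1)}, & 0<\alpha_1<1,
\end{cases}
\end{equation}
for every $\alpha_2\in(0,2)$. The drift $c$ is Lipschitz and dissipative, with bounded second derivatives when $\alpha_1>1$. We show that \eqref{rate} cannot be improved in this class, except possibly for the logarithm. When $\alpha_1>1$, terms of linear growth that depend only on $x$ may be added to the data.

The main tool for $\alpha_1\le1$ is Proposition \ref{super}. It produces a supersolution of the effective equation that is smooth in $x$ and is strict by a multiple of its own Hessian. This margin pays for the averaging error under every control. The construction combines Krylov's use of convexity and mollification \cite{Kr} with the remainder in the pointwise convexity inequality for $A$ \cite{CC}. That fractional diffusion damps a frequency block even in $L^1$ and $L^\infty$ was shown by D.~Li \cite{Li}, and we use a pointwise version of this effect. Integrated bounds on second derivatives also underlie the sharp vanishing viscosity rate of Chaintron and Daudin \cite{CD}, where they come from uniform convexity of the Hamiltonian. For the opposite inequality we prove a one-sided estimate on $u^\eps$, in the spirit of the nonlinear maximum principles of \cite{CV}. We combine it with Khasminskii's time blocks, replacing the accumulated fluctuation by a conditional expectation at the end of each block.

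Section 2 states the results and Section 3 collects preliminary estimates. Sections 4 and 5 treat $\alpha_1\le1$ and $\alpha_1>1$. Section 6 proves optimality, and Section 7 lists the remaining questions. The appendix proves a lemma on the invariant measures.

We finish with notation. We write $\alpha=\alpha_1$ and $\nu(dz)=C_{n,\alpha}|z|^{-n-\alpha}dz$ for the L\'evy measure of $Z^1$. The supremum norm is $\|\cdot\|$, and $C^k_b$ consists of the functions that are bounded together with their derivatives up to order $k$. We set $\delta_z^2f(x)=f(x+z)+f(x-z)-2f(x)$. Positive constants $C,\gamma$ may vary between occurrences. Unless stated otherwise they depend only on
\[
\mathcal P=\{n,m,\alpha_1,\alpha_2,K,\beta,\lambda,T,\kappa\},
\]
where $K,\beta,\kappa$ are introduced below. We often omit the superscript in $X^\eps,Y^\eps$.

\section{Assumptions and the main results}

Fix $K,\beta>0$. We use the following conditions.

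\medskip
\noindent$(\mathbf{A_b})$, $(\mathbf{A_L})$: The functions $b$ and $L$ are continuous and bounded by $K$. For each $v\in U$ they are $K$-Lipschitz in $(x,y)$.

\smallskip
\noindent$(\mathbf{A_g})$: The function $g$ is bounded by $K$ and $K$-Lipschitz in $(x,y)$.

\smallskip
\noindent$(\mathbf{A_c})$: The function $c$ is $K$-Lipschitz, $|c(x,0)|\le K$, and
\[
\langle c(x,y)-c(x,y'),y-y'\rangle\le-\beta|y-y'|^2\qquad\text{for all }x,y,y'.
\]
\noindent$(\mathbf{A'_c})$: The function $c$ is of class $C^2$ and $\|\nabla^2c\|\le K$.

\medskip
Under $(\mathbf{A_c})$ the frozen equation $dY_s=c(x,Y_s)ds+dZ^2_s$ has a unique invariant probability measure $\mu^x$; see Lemma \ref{fast}. Put
\[
\bar H(x,p)=\int H(x,y,p)\,\mu^x(dy),\qquad \bar g(x)=\int g(x,y)\,\mu^x(dy).
\]
Let $\bar u$ be the bounded viscosity solution of the effective equation
\begin{equation}\label{eff}
\partial_t\bar u+A\bar u+\bar H(x,\nabla\bar u)-\lambda\bar u=0,\qquad \bar u(T)=\bar g.
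\end{equation}

\begin{thm}\label{main}
Let $\alpha_1,\alpha_2\in(0,2)$, and assume $(\mathbf{A_b})$, $(\mathbf{A_L})$, $(\mathbf{A_g})$ and $(\mathbf{A_c})$. If $\alpha_1>1$, assume also $(\mathbf{A'_c})$. For every $\kappa>0$ there are $C,\gamma>0$, depending only on $\mathcal P$, such that
\begin{equation}\label{est}
|u^\eps(t,x,y)-\bar u(t,x)|\le C(1+|y|)^\kappa\big(R(\eps)+e^{-\gamma(T-t)/\eps}\big)
\end{equation}
for all $\eps\in(0,1/2]$ and $(t,x,y)\in[0,T]\times\R^n\times\R^m$. If $g$ does not depend on $y$, the exponential term can be omitted.
\end{thm}

Above the critical order, unbounded terms such as a linear restoring force can be added.

\begin{thm}\label{growth}
Let $\alpha_1>1$ and let the assumptions of Theorem \ref{main} hold. Replace $(b,L,g)$ by $(b+b_0,L+L_0,g+g_0)$, where $b_0,L_0,g_0$ are $K$-Lipschitz functions of $x$ alone and $|b_0(0)|\le K$. Then \eqref{est} holds with $C(1+|x|)$ in place of $C$, for a viscosity solution $\bar u$ of the corresponding effective equation.
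\end{thm}

The last theorem shows that the exponents are optimal.

\begin{thm}\label{sharp}
Let $n=m=T=1$, $\lambda=0$, $c(x,y)=-y$ and $\alpha_2\in(0,2)$.
\begin{enumerate}
\item[(i)] Let $\alpha_1\in(0,2)$, $b=\sin y$, $L=0$ and $g=\cos x$. For all $t<1$ and all $y$,
\[
\liminf_{\eps\to0}\eps^{-1}\big(\bar u(t,0)-u^\eps(t,0,y)\big)>0.
\]
\item[(ii)] Let $\alpha_1<1$, $b=\sin y$, $L=0$ and $g=e^{-|x|}$. Then
\[
\liminf_{\eps\to0}R(\eps)^{-1}\sup_{t\in[0,1]}\big(\bar u(t,0)-u^\eps(t,0,0)\big)>0.
\]
\item[(iii)] Let $\alpha_1<1$ and $g=0$. For each small $\eps$ there are $b,L$ satisfying $(\mathbf{A_b})$ and $(\mathbf{A_L})$, with $K$ independent of $\eps$, for which $\bar u(0,0)-u^\eps(0,0,0)\ge R(\eps)/13$.
\end{enumerate}
\end{thm}

Part (ii) concerns one fixed problem. Part (iii) shows that, for estimates uniform over the class, the exponent $1/(2-\alpha_1)$ cannot be improved by staying away from the terminal time.

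\begin{remark}\label{compare}
Theorem 2.2 of \cite{ZZZ} is printed with the bound $C\eps^p$ for $1<p<2\alpha_1\alpha_2/(\alpha_1+2\alpha_2)$. The example in Theorem \ref{sharp}(i) excludes every exponent above one, also when $\lambda>0$, since discounting only multiplies its error by $e^{-\lambda(T-t)}$. The proof in \cite{ZZZ} ends with the exponent $p(1-1/\alpha_2)<2/3$, and this is the exponent with which we compare ours.
\end{remark}

\begin{remark}
The hypotheses of \cite{ZZZ} also allow linear growth in $x$ in the parts of the data that depend on $y$ or $v$. We do not cover that case. Some bound on $b$ is needed for order one. Indeed, for $b=y$, $c=-y$, $L=0$, $g=\cos x$ and $\alpha_2>1$, the characteristic function computed in \cite[Example 2.2]{SXX} gives an error of exact order $\eps^{\alpha_2-1}$ at $x=y=0$.
\end{remark}

\section{Preliminary estimates}

It suffices to treat small $\kappa$. We assume $2\kappa<1\wedge\alpha_2$ and put $V(y)=(1+|y|^2)^{\kappa/2}$.

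\subsection{The fast process}

The L\'evy measure of $Z^2$ is infinite and has a continuous density away from the origin. For every $\Lambda>0$ it therefore dominates $\Lambda\varrho(z)dz$ for some probability density $\varrho\in C_c^\infty$. We may thus write $Z^2$ as the sum of a compound Poisson process, with rate $\Lambda$ and jump density $\varrho$, and an independent L\'evy process. We call the jumps of the first summand \emph{marked}.

For a c\`adl\`ag path $\xi$ in $\R^n$, let $Y^{\xi,y}$ solve $dY_s=c(\xi_s,Y_s)ds+dZ^2_s$ with $Y_0=y$. We write $Y^{x,y}$ when $\xi\equiv x$.

\begin{lem}\label{fast}
Assume $(\mathbf{A_c})$. Let $f$ be bounded and Borel, and let $0<j\kappa<1\wedge\alpha_2$. Uniformly in the paths $\xi,\xi'$,
\begin{align}
|Y_s^{\xi,y}-Y_s^{\xi',y'}|&\le e^{-\beta s}|y-y'|+K\int_0^se^{-\beta(s-r)}|\xi_r-\xi'_r|\,dr,\label{contr}\\
\E V(Y_s^{\xi,y})^j&\le C+e^{-\gamma s}V(y)^j,\label{lyap}\\
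|\E f(Y^{\xi,y}_s)-\E f(Y^{\xi,y'}_s)|&\le Ce^{-\gamma s}\big(V(y)+V(y')\big)\|f\|.\label{mix}
\end{align}
In \eqref{lyap} the constants depend on $j$, and $\xi$ may be any adapted process. The invariant measure $\mu^x$ exists, is unique, and satisfies $\mu^x(V^2)\le C$ and
\begin{equation}\label{erg}
|\E f(Y^{x,y}_s)-\mu^x(f)|\le Ce^{-\gamma s}V(y)\|f\|,\qquad
|\mu^x(f)-\mu^{x'}(f)|\le C|x-x'|\Lip f.
\end{equation}
\end{lem}

\begin{proof}
The noise cancels in the difference of two solutions, and dissipativity gives \eqref{contr}. The function $(-\Delta)^{\alpha_2/2}V^j$ is bounded and $c(x,y)\cdot y\le-\beta|y|^2+K|y|$. Hence $\cL_xV^j\le-\gamma V^j+C$, and \eqref{lyap} follows from It\^o's formula.

For \eqref{mix}, take $\Lambda=1$. With probability $1-e^{-s/2}$ there is a marked jump in $[s/2,s]$. Condition on all the noise except the size of the first such jump. Just before it, the two solutions differ by at most $e^{-\beta s/2}|y-y'|$. Just after it, their laws are translates of $\varrho$, at total variation distance at most
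\[
C\big(1\wedge e^{-\beta s/2}|y-y'|\big)\le Ce^{-\kappa\beta s/2}|y-y'|^\kappa.
\]
Both laws are then transported by the same map. This proves \eqref{mix}.

Existence of $\mu^x$ and its moment bound follow from \eqref{lyap} by the Krylov-Bogoliubov argument. Integrating \eqref{mix} against $\mu^x(dy')$ gives the first bound in \eqref{erg}, and hence uniqueness. Letting $s\to\infty$ in \eqref{contr} gives the second.
\end{proof}

We apply this lemma to \eqref{sys} after the time change $s\mapsto s/\eps$. In particular, $\E V(Y^\eps_s)\le CV(y)$ for every control.

\subsection{The value function and the effective equation}

Replace $L$ by $e^{-\lambda s}L$, $g$ by $e^{-\lambda T}g$, and $u^\eps,\bar u$ by $e^{-\lambda t}u^\eps,e^{-\lambda t}\bar u$. This reduces the problem to $\lambda=0$, with $L,H,\bar H$ depending on time in a Lipschitz way. All bounds on them are uniform in time, and we suppress this dependence. We fix a Borel function $v^*(x,y,p)$ attaining the maximum in $H$.

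\begin{lem}\label{dpp}
Suppose that $g=g(x)$. Then $\|u^\eps\|\le C$ and
\begin{equation}\label{lip}
|u^\eps(t,x,y)-u^\eps(t,x',y')|\le C(|x-x'|+\eps|y-y'|).
\end{equation}
Let $v$ be a control and let $\xi,\hat X,\hat Y$ be adapted c\`adl\`ag processes such that, on $[t_1,t_2]$,
\[
d\hat X_s=b(\xi_s,\hat Y_s,v_s)ds+dZ^1_s,\qquad d\hat Y_s=\eps^{-1}c(\xi_s,\hat Y_s)ds+\eps^{-1/\alpha_2}dZ^2_s.
\]
Then
\begin{equation}\label{pdpp}
\begin{aligned}
\E u^\eps(t_1,\hat X_{t_1},\hat Y_{t_1})\ge{}&\E\Big[u^\eps(t_2,\hat X_{t_2},\hat Y_{t_2})-\int_{t_1}^{t_2}L(\xi_s,\hat Y_s,v_s)ds\Big]\\
&-C\,\E\Big[1\wedge\int_{t_1}^{t_2}|\hat X_s-\xi_s|ds\Big].
\end{aligned}
\end{equation}
The filtration may here be enlarged by an independent Brownian motion.
\end{lem}

\begin{proof}
Let $(X,Y)$ solve the equations in \eqref{sys} with the control $v$. Put $a=|X-\hat X|$, $d=|Y-\hat Y|$ and $e=|\hat X-\xi|$. Almost everywhere, $a'\le K(a+d+e)$ and $\eps d'\le-\beta d+K(a+e)$. Gr\"onwall's inequality for $a+2K\eps d/\beta$ gives
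\begin{equation}\label{gron}
\sup_{[t_1,t_2]}(a+\eps d)+\int_{t_1}^{t_2}d(s)\,ds\le C\Big(a(t_1)+\eps d(t_1)+\int_{t_1}^{t_2}e(s)\,ds\Big).
\end{equation}
Taking $\xi=\hat X$ shows that every payoff satisfies \eqref{lip}, and so does $u^\eps$. With this equicontinuity, the usual proof gives the dynamic programming principle at deterministic times (cf.\ \cite{Ph}). Now start $(X,Y)$ at $(\hat X_{t_1},\hat Y_{t_1})$. That principle gives
\[
\E u^\eps(t_1,\hat X_{t_1},\hat Y_{t_1})\ge\E\Big[u^\eps(t_2,X_{t_2},Y_{t_2})-\int_{t_1}^{t_2}L(X_s,Y_s,v_s)ds\Big].
\]
Inequality \eqref{pdpp} follows from \eqref{lip}, \eqref{gron} and the boundedness of $u^\eps$ and $L$. For the last assertion, condition on the Brownian motion.
\end{proof}

The function $\bar H$ is convex in $p$, and by \eqref{erg}
\[
|\bar H(x,p)-\bar H(x',p')|\le C(1+|p|)|x-x'|+K|p-p'|.
\]
For $g=g(x)\in C_b^\infty$ and $\sigma\in(0,1]$, put $A_\sigma=A+\sigma\Delta$ and let $\bar u_\sigma$ solve
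\begin{equation}\label{visc}
\partial_t\bar u_\sigma+A_\sigma\bar u_\sigma+\bar H(x,\nabla\bar u_\sigma)=0,\qquad\bar u_\sigma(T)=g.
\end{equation}
We use two standard facts. First, $\partial_t\bar u_\sigma$, $\nabla\bar u_\sigma$ and $\nabla^2\bar u_\sigma$ are bounded and H\"older continuous for each $\sigma$. This is Schauder theory for the heat operator, with $A$ and $\bar H$ as lower order terms. Second, by comparison and stability of viscosity solutions \cite{BI,JK},
\[
\|\bar u_\sigma\|+\|\nabla\bar u_\sigma\|\le C_0,\qquad \bar u_\sigma\to\bar u\ \text{ locally uniformly as }\sigma\to0,
\]
where $C_0$ depends only on $\mathcal P$. The gradient bound involves the data only through their Lipschitz constants and $\beta$.

\section{The convergence rate for $\alpha_1\le1$}

Throughout this section $\alpha\le1$.

\subsection{A strict supersolution}

Let $r_j=2^{-j}$.

\begin{prop}\label{super}
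Let $g=g(x)\in C_b^\infty$. Let $\ell\ge1$ be an integer and let $\eta>0$ satisfy $\eta\sum_{j=1}^\ell r_j^{\alpha-2}\le1$. Put
\[
h=r_\ell,\qquad\mathcal E=h+\eta\sum_{j=1}^\ell r_j^{\alpha-1}.
\]
For all sufficiently small $\sigma$ there are functions $\Psi,\cM$ on $[0,T]\times\R^n$, Lipschitz in $t$ and smooth in $x$, such that
\begin{gather}
|\Psi-\bar u_\sigma|\le C\mathcal E,\qquad|\nabla\Psi|\le C_0,\qquad|\nabla^2\Psi|\le C\cM,\label{Pa}\\
1\le\cM\le C/h,\qquad\cM(t,x')\le C\cM(t,x)\quad\text{if }|x-x'|\le h,\label{Pb}\\
\partial_t\Psi+A\Psi+\bar H(x,\nabla\Psi)\le-c_0\eta\cM+C\mathcal E\quad\text{for a.e. $t$ and all $x$}.\label{Pc}
\end{gather}
The constants $C,c_0>0$ do not depend on $\ell$, $\eta$ or $\sigma$.
\end{prop}

\begin{proof}
Write $u=\bar u_\sigma$. All convolutions are in $x$.

\textbf{Step 1} (kernels). Take an even Schwartz function $\varphi\ge0$, not identically zero, whose Fourier transform is supported in $\{|\xi|\le1/4\}$. Let $\omega$ be the multiple of $\varphi*(1+|\cdot|^2)^{-(n+2)/2}$ with integral one, and put $\omega_j=r_j^{-n}\omega(\cdot/r_j)$. The function $\omega$ is comparable to $(1+|z|)^{-n-2}$, and $|\nabla^k\omega|\le C_k\omega$. Consequently
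\begin{equation}\label{ker}
\omega_j(z)dz\le Cr_j^\alpha\nu(dz),\qquad C^{-1}\omega_i\le\omega_j*\omega_i\le C\omega_i\quad(i\le j),
\end{equation}
and $\omega_j(z+z')\le C\omega_j(z)$ for $|z'|\le r_j$.

Let $\chi$ be smooth and radial, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Let $u_j$ be the image of $u$ under the Fourier multiplier $\chi(r_j\xi)$. For $j\ge1$ set
\[
w_j=u_j-u_{j-1}=\psi_j*u,\qquad\psi_j=r_j^{-n}\psi(\cdot/r_j),
\]
where $\psi$ is a Schwartz function with integral zero. Since $u$ is Lipschitz, $|w_j|\le Cr_j$. The Fourier supports give
\begin{equation}\label{orth}
\omega_j*w_j=0,\qquad\omega_j*u=\omega_j*u_j.
\end{equation}
Fix $a>0$ with $a|\psi|\le\omega$, and define
\[
M_j=\omega_j*|w_j|,\qquad\Psi_j=\omega_j*\omega_j*u-aM_j,\qquad\cM=1+\sum_{j=1}^\ell r_j^{-2}M_j.
\]
Then \eqref{Pb} holds and $|\Psi_j-u|\le Cr_j$.

\textbf{Step 2} (the Hessian). The block $w_i$ is unchanged by the multiplier $\chi(r_{i+1}\xi)$. Every Schwartz function is dominated by a multiple of $\omega$, so $|\nabla^2w_i|\le Cr_i^{-2}M_i$. Also $|\nabla^2u_0|\le C$ and $|\nabla^2M_j|\le Cr_j^{-2}M_j$. By \eqref{orth} and \eqref{ker}, for $j\le\ell$,
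\begin{equation}\label{hess}
|\nabla^2\Psi_j|\le C+C\sum_{i=1}^jr_i^{-2}\,\omega_j*\omega_j*M_i+Cr_j^{-2}M_j\le C\cM.
\end{equation}

\textbf{Step 3} (the gain at one scale). Let $\mathfrak s=\operatorname{sgn}w_j$, with $\operatorname{sgn}0=0$. Almost everywhere, $\partial_t|w_j|=\mathfrak s\,\partial_tw_j$ and $\nabla|w_j|=\mathfrak s\nabla w_j$. In the sense of distributions, Kato's inequality gives $\Delta|w_j|\ge\mathfrak s\Delta w_j$, and
\[
A|w_j|=\mathfrak s\,Aw_j+\Gamma_j,\qquad
\Gamma_j(x)=\int\big(|w_j(x+z)|-\mathfrak s(x)w_j(x+z)\big)\nu(dz).
\]
The last identity is immediate when $\nu$ is restricted to $\{|z|>r\}$. It follows in general by monotone convergence, because the integrand in $\Gamma_j$ is nonnegative. By this nonnegativity, \eqref{ker} and \eqref{orth},
\[
\Gamma_j\ge C^{-1}r_j^{-\alpha}\big(\omega_j*|w_j|-\mathfrak s\,\omega_j*w_j\big)=C^{-1}r_j^{-\alpha}M_j.
\]
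Convolving with $\omega_j$ and using \eqref{ker} again, we get
\begin{equation}\label{kato}
(\partial_t+A_\sigma)M_j\ge\omega_j*\big[\mathfrak s\,(\partial_t+A_\sigma)w_j\big]+C^{-1}r_j^{-\alpha}M_j.
\end{equation}

Fix $(t,x)$ and consider
\[
k(z)=\int\omega_j(x-x')\big[\omega_j(x'-z)-a\,\mathfrak s(t,x')\psi_j(x'-z)\big]dx'.
\]
Since $a|\psi|\le\omega$ and $\int\psi=0$, this is a probability density. It is at most $2\,\omega_j*\omega_j(x-z)$, so $\int|z-x|k(z)dz\le Cr_j$. We have $\nabla\Psi_j(t,x)=\int\nabla u(t,z)k(z)dz$, whence $|\nabla\Psi_j|\le C_0$. By \eqref{kato} and \eqref{visc},
\[
(\partial_t+A_\sigma)\Psi_j(t,x)\le-\int\bar H(z,\nabla u(t,z))k(z)dz-C^{-1}r_j^{-\alpha}M_j(t,x).
\]
Replace $z$ by $x$ in the first argument of $\bar H$ and apply Jensen's inequality. This gives
\begin{equation}\label{onescale}
(\partial_t+A_\sigma)\Psi_j+\bar H(x,\nabla\Psi_j)\le Cr_j-C^{-1}r_j^{-\alpha}M_j.
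\end{equation}

\textbf{Step 4} (summation over scales). Put $\theta_j=\eta r_j^{\alpha-2}$ for $j<\ell$ and $\theta_\ell=1-\sum_{j<\ell}\theta_j$. By assumption $\theta_\ell\ge\eta r_\ell^{\alpha-2}$. Define $\Psi=\sum_{j=1}^\ell\theta_j\Psi_j$. Since $\sum_j\theta_jr_j\le\mathcal E$, the bounds \eqref{Pa} hold. Convexity of $\bar H$ and \eqref{onescale} give
\[
(\partial_t+A_\sigma)\Psi+\bar H(x,\nabla\Psi)\le C\mathcal E-C^{-1}\eta(\cM-1).
\]
Finally, $\eta\le\mathcal E$, and $\sigma|\Delta\Psi|\le C\sigma\cM$ by \eqref{hess}. Thus \eqref{Pc} holds once $\sigma/\eta$ is small.
\end{proof}

The time derivative of $\Psi$ is bounded and Lipschitz in $x$, so Dynkin's formula applies to $\Psi$.

\subsection{Averaging along a controlled trajectory}

We first record that, for $t\le s$ and $\eps\le1/2$,
\begin{equation}\label{lag}
\E\Big[1\wedge\frac1\eps\int_t^se^{-\beta(s-r)/\eps}|Z^1_s-Z^1_r|\,dr\Big]\le C\eps\log(1/\eps).
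\end{equation}
By time reversal and scaling, the left side is at most $\E[1\wedge\eps^{1/\alpha}I]$, where $I=\int_0^\infty e^{-\beta r}|Z^1_r|dr$. We have $\mathbb P(\sup_{r\le k}|Z^1_r|>a)\le Cka^{-\alpha}$. Use this at the levels $C^{-1}ae^{\beta k/2}$ and sum over $k\ge1$ to get $\mathbb P(I>a)\le Ca^{-\alpha}$. The expectation is therefore at most $C\int_0^1(1\wedge\eps a^{-\alpha})da$, which proves \eqref{lag}.

\begin{lem}\label{avg}
There is a constant $C_1$ with the following property. Let $h\ge C_1\eps\log(1/\eps)$ and $K'\ge1$. Let $F(x,y,p)$ be bounded by $K'$ and $K'$-Lipschitz for $|p|\le C_0$, with $\mu^x(F(x,\cdot,p))=0$. Let $p(\cdot)$ be a $C^1$ vector field and $\cM$ a Borel function on $\R^n$ such that
\[
|p|\le C_0,\quad|\nabla p|\le K'\cM,\quad\cM\le K'/h,\quad\cM(x')\le K'\cM(x)\ \text{ if }|x-x'|\le h.
\]
Then, for every control and every $s\in[t,T]$,
\[
|\E F(X_s,Y_s,p(X_s))|\le C_2\,\eps\,\E\cM(X_s)+C_2V(y)\big(\eps\log(1/\eps)+e^{-\gamma(s-t)/\eps}\big),
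\]
where $C_2$ depends only on $\mathcal P$ and $K'$.
\end{lem}

\begin{proof}
With $\gamma$ as in Lemma \ref{fast}, put $N_*=\lceil(2/\gamma)\log(1/\eps)\rceil$ and $N=N_*\wedge\lfloor(s-t)/\eps\rfloor$. Choose $C_1$ so that $(K+1)N_*\eps\le h$. Let $\cG_r=\mathcal F_r\vee\sigma(Z^1)$. The process $Z^2$ is still a L\'evy process in this filtration. For $0\le k\le N$ set
\[
s_k=s-k\eps,\qquad x_k=X_{s_k}+Z^1_s-Z^1_{s_k}.
\]
Then $x_k$ is $\cG_{s_k}$-measurable, $x_0=X_s$ and $|x_k-x_{k+1}|\le K\eps$. In particular, all these points lie within distance $h$ of $x_N$.

Let $\tilde Y$ solve the fast equation on $[s_N,s]$, starting from $Y_{s_N}$, with the slow variable frozen at $x_N$. On this interval $|X_r-x_N|\le KN\eps+|Z^1_s-Z^1_r|$. By \eqref{contr} and \eqref{lag},
\[
\E\big|F(X_s,Y_s,p(x_0))-F(x_N,\tilde Y_s,p(x_0))\big|\le C\eps\log(1/\eps).
\]
Write $F(x_N,\cdot,p(x_0))=\sum_{k=0}^Nf_k$, where
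\[
f_k=F(x_N,\cdot,p(x_k))-F(x_N,\cdot,p(x_{k+1}))\quad(k<N),\qquad f_N=F(x_N,\cdot,p(x_N)).
\]
Each $f_k$ is $\cG_{s_k}$-measurable and has mean zero under $\mu^{x_N}$. By \eqref{erg},
\[
\big|\E[f_k(\tilde Y_s)\mid\cG_{s_k}]\big|\le Ce^{-\gamma k}V(\tilde Y_{s_k})\|f_k\|.
\]
Here $\|f_N\|\le C$, while $\|f_k\|\le C\eps\cM(x_N)\le C$ for $k<N$. The variable $\cM(x_N)$ is $\cG_{s_N}$-measurable, and \eqref{lyap} gives $\E[V(\tilde Y_{s_k})\mid\cG_{s_N}]\le C+e^{-\gamma(N-k)}V(Y_{s_N})$. Summing over $k$, we obtain
\[
|\E F(x_N,\tilde Y_s,p(x_0))|\le C\eps\,\E\cM(x_N)+C(N+1)e^{-\gamma N}V(y).
\]
To conclude, use $\cM(x_N)\le K'\cM(X_s)$ and $(N+1)e^{-\gamma N}\le C(\eps+e^{-\gamma(s-t)/(2\eps)})$.
\end{proof}

\subsection{A one-sided estimate for the value function}

Put $q(r)=r^{\alpha-1}$ if $\alpha<1$, and $q(r)=\log(2+1/r)$ if $\alpha=1$. In both cases $q$ decreases and $r^2q(r)$ increases.

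\begin{lem}\label{semi}
Suppose that $g=g(x)$, and let $t<T$. With differences taken in $x$,
\begin{equation}\label{second}
\delta_z^2u^\eps(t,x,y)\ge-C|z|^2\big(q(|z|)+(T-t)^{-1/\alpha}\big).
\end{equation}
Consequently, every bounded random vector $D$ with $\E D=0$ satisfies
\begin{equation}\label{jensen}
\E u^\eps(t,x+D,y)\ge u^\eps(t,x,y)-C\,\E\Big[|D|^2\big(q(|D|)+(T-t)^{-1/\alpha}\big)\Big].
\end{equation}
\end{lem}

\begin{proof}
Let $m_z(s)=\sup_{x,y}[-\delta_z^2u^\eps(T-s,x,y)]$ and $r=|z|>0$.

\textbf{Step 1} (an inequality between two scales). Let $\zeta=\zeta_0+\iota z$, where $\zeta_0$ is uniform on the ball of radius $r$ about the origin, and the independent variable $\iota$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The law of $\zeta$ has density at most $Cr^{-n}$ and is supported in the ball of radius $2r$. Hence $\nu$ dominates $\Lambda$ times this law, where $\Lambda=c_1r^{-\alpha}$ and $c_1=c_1(n,\alpha)>0$. The identity
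\[
\delta_z^2f(x+z)+2\delta_z^2f(x)+\delta_z^2f(x-z)=\delta_{2z}^2f(x)
\]
shows that
\begin{equation}\label{tent}
\E[-\delta_z^2u^\eps(T-s,x+\zeta,y)]\le\tfrac14m_{2z}(s)\qquad\text{for all }x,y.
\end{equation}

Let $\tau>0$ be small, $t'=T-s$ and $t=t'-\tau$. Take a control that is $\tau^2$-optimal in the dynamic programming principle on $[t,t']$ from $(x,y)$, and let $(X,Y)$ be its trajectory. Apply \eqref{pdpp} with $\xi=X$, $\hat X=X\pm z$ and $\hat Y=Y$. The running costs cancel, and
\[
-\delta_z^2u^\eps(t,x,y)\le\E[-\delta_z^2u^\eps(t',X_{t'},Y_{t'})]+Cr\tau+2\tau^2.
\]
On an extension of the probability space write $Z^1=Z'+Z''$, where $Z''$ is compound Poisson with rate $\Lambda$ and jumps distributed as $\zeta$, and is independent of $(Z',Z^2)$. Let $X'=x+Z'-Z'_t$, and let $Y'$ solve the fast equation driven by $X'$ from $y$. With probability $\Lambda\tau e^{-\Lambda\tau}$ the process $Z''$ has exactly one jump $\zeta$ in $(t,t']$. On this event
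\[
|X_{t'}-X'_{t'}-\zeta|\le K\tau,\qquad\eps|Y_{t'}-Y'_{t'}|\le K\tau(K\tau+2r),
\]
and we use \eqref{lip}, \eqref{tent} and the independence of $(X',Y')$ and $Z''$. Off this event we use the bound $m_z(s)$. It follows that
\begin{equation}\label{rec}
m_z(s+\tau)\le(1-\Lambda\tau)m_z(s)+\tfrac14\Lambda\tau\,m_{2z}(s)+Cr\tau+O_r(\tau^2).
\end{equation}

\textbf{Step 2} (a barrier). Put
\[
\bar m_r(s)=C_*r^2\big[q(r)+(c_2s+r^\alpha)^{-1/\alpha}\big],\qquad c_2=c_1(2^\alpha-1)2^{-1-\alpha}.
\]
For $r\le1$ we have $q(r)-q(2r)\ge C^{-1}r^{\alpha-1}$. With $a=c_2s+r^\alpha$, the mean value theorem gives
\[
\Lambda\big[a^{-1/\alpha}-(c_2s+2^\alpha r^\alpha)^{-1/\alpha}\big]\ge\frac{c_1(2^\alpha-1)}\alpha(2^\alpha a)^{-1-1/\alpha}=\frac{c_2}\alpha a^{-1-1/\alpha}.
\]
Therefore
\begin{equation}\label{barrier}
\bar m_r'+\Lambda\big(\bar m_r-\tfrac14\bar m_{2r}\big)\ge C^{-1}C_*r\qquad(r\le1).
\end{equation}
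Choose $C_*$ so large that the right side dominates the term $Cr$ in \eqref{rec}, that $\bar m_r(0)\ge2Kr\ge m_z(0)$, and that $\bar m_r\ge4\|u^\eps\|$ for $r\ge1$.

We claim that $m_z\le\bar m_r$ on $[0,T]$. This holds for $r\ge1$. If $r<1$ and the claim holds for $2z$, then \eqref{rec} and \eqref{barrier} give
\[
(m_z-\bar m_r)(s+\tau)\le(1-\Lambda\tau)(m_z-\bar m_r)(s)+O_r(\tau^2).
\]
Iterating from $s=0$ and letting $\tau\to0$ proves the claim for $z$. Induction over dyadic scales now gives \eqref{second}.

\textbf{Step 3} (proof of \eqref{jensen}). Let $f$ be a mollification of $u^\eps(t,\cdot,y)$, and put $Q(r)=q(r)+(T-t)^{-1/\alpha}$. By \eqref{second},
\[
f(x+z)-f(x)\ge2\big(f(x+z/2)-f(x)\big)-C|z|^2Q(|z|/2).
\]
Iterate and use $\sum_{i\ge1}2^{-i}Q(2^{-i}r)\le CQ(r)$. This yields $f(x+z)\ge f(x)+\nabla f(x)\cdot z-C|z|^2Q(|z|)$. Put $z=D$, take expectations, and remove the mollification.
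\end{proof}

\subsection{Proof of Theorem \ref{main} for $\alpha_1\le1$}

Write $R=R(\eps)$, and note that $\eps\log(1/\eps)\le CR$. Since $u^\eps$ and $\bar u$ are bounded, we may assume that $\eps$ is small.

\textbf{Step 1} (the terminal payoff). Apply Lemma \ref{avg} with $F=g-\bar g$, $p\equiv0$ and $\cM\equiv1$. Replacing $g$ by $\bar g$ changes every payoff by at most $CV(y)(R+e^{-\gamma(T-t)/\eps})$. It remains to prove $|u^\eps-\bar u|\le CV(y)R$ when $g=g(x)$. Both functions depend continuously on $g$ in the supremum norm, so we may assume $g\in C_b^\infty$.

\textbf{Step 2} (the upper bound). Let $F=H-\bar H$. Let $C_2$ be the constant in Lemma \ref{avg} for a value of $K'$ that accommodates $F$, \eqref{Pa} and \eqref{Pb}. It does not depend on $\eta$ or $h$. Take $\eta=C_2\eps/c_0$, and choose $h=2^{-\ell}\in[C_3R,2C_3R)$. If $C_3$ is large, then
\[
h\ge C_1\eps\log(1/\eps),\qquad\eta\sum_{j=1}^\ell r_j^{\alpha-2}\le C\eps h^{\alpha-2}\le1.
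\]
The sum $\eta\sum_{j=1}^\ell r_j^{\alpha-1}$ is at most $C\eps h^{\alpha-1}$ if $\alpha<1$, and equals $\eta\ell$ if $\alpha=1$. In both cases $\mathcal E\le CR$.

Let $\Psi$ be given by Proposition \ref{super}. For every control, Dynkin's formula, the definition of $H$ and \eqref{Pc} give
\[
J^\eps(v)\le\Psi(t,x)+CR+\int_t^T\E\big[F(X_s,Y_s,\nabla\Psi(s,X_s))-c_0\eta\cM(s,X_s)\big]ds.
\]
Apply Lemma \ref{avg} for each $s$, with $p=\nabla\Psi(s,\cdot)$. The terms containing $\cM$ cancel, and $J^\eps(v)\le\bar u_\sigma(t,x)+CV(y)R$. Letting $\sigma\to0$ proves $u^\eps\le\bar u+CV(y)R$.

\textbf{Step 3} (a nearly optimal averaged trajectory). Fix $(t,x,y)$ and a grid of $[t,T]$ with mesh $\varsigma$. Let $[s]$ be the last grid point not exceeding $s$. Let $W$ be an independent Brownian motion, and put $\cZ=\sigma(Z^1,W)$. We define processes by
\begin{gather*}
X^0_s=x+\int_t^s\bar b_r\,dr+Z^1_s-Z^1_t,\qquad\bar X_s=X^0_s+\sqrt{2\sigma}\,(W_s-W_t),\qquad\xi_s=\bar X_{[s]},\\
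d\hat Y_s=\eps^{-1}c(\xi_s,\hat Y_s)ds+\eps^{-1/\alpha_2}dZ^2_s,\qquad\hat Y_t=y,\\
p_s=\nabla\bar u_\sigma(s,\xi_s),\qquad v_s=v^*(\xi_s,\hat Y_s,p_s),\qquad(\bar b_s,\bar L_s)=\E\big[(b,L)(\xi_s,\hat Y_s,v_s)\mid\cZ\big].
\end{gather*}
This is an explicit recursion over the grid intervals. Indeed, the conditional law of $\hat Y_s$, and hence $\bar b_s$, is determined by the values of $\bar X$ at grid points up to $[s]$. The process $\bar X$ is adapted to $(Z^1,W)$. Given $\cZ$, the process $\hat Y$ is a Markov process of the kind considered in Lemma \ref{fast}.

Below, $o(1)$ denotes a quantity that vanishes when first $\varsigma\to0$ and then $\sigma\to0$, with $\eps$ fixed. Since $|\bar b|\le K$ and the noises are c\`adl\`ag and stochastically continuous,
\begin{equation}\label{mesh}
\sup_s\E\big[1\wedge|\xi_s-X^0_s|\big]+\E\Big[1\wedge\int_t^T|\xi_r-X^0_r|dr\Big]=o(1).
\end{equation}
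By construction $\bar b_s\cdot p_s-\bar L_s=\E[H(\xi_s,\hat Y_s,p_s)\mid\cZ]$. Given $\cZ$, compare $\hat Y$ on $[t,s]$ with the fast process frozen at $\xi_s$. Estimates \eqref{contr}, \eqref{erg}, \eqref{lag} and \eqref{mesh} give
\[
\E\big|\bar b_s\cdot p_s-\bar L_s-\bar H(\xi_s,p_s)\big|\le CR+CV(y)e^{-\gamma(s-t)/\eps}+o(1).
\]
Apply Dynkin's formula to $\bar u_\sigma(s,\bar X_s)$ and use \eqref{visc}. For fixed $\sigma$, replacing $\bar X_s$ by $\xi_s$ in $\nabla\bar u_\sigma$ and $\bar H$ causes an error that vanishes with $\varsigma$. Hence
\begin{equation}\label{near}
\E\Big[g(X^0_T)-\int_t^T\bar L_s\,ds\Big]\ge\bar u(t,x)-CV(y)R-o(1).
\end{equation}

\textbf{Step 4} (fluctuations). Let
\[
S_s=\int_t^s\big(b(\xi_r,\hat Y_r,v_r)-\bar b_r\big)dr,\qquad e_s=\E[S_s\mid\cZ,\hat Y_s].
\]
The variable $e_s$ is a function of $\hat Y_s$ and $(\xi_r)_{r\le s}$, so it is known at time $s$. Given $\cZ$, the integrand in $S$ is a bounded centered function $f_r(\hat Y_r)$. By \eqref{mix} and \eqref{lyap}, for $r\le s$ and bounded Borel $f,f'$,
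\begin{equation}\label{cov}
\big|\operatorname{Cov}\big(f(\hat Y_r),f'(\hat Y_s)\mid\cZ\big)\big|\le Ce^{-\gamma(s-r)/\eps}V(y)\|f\|\|f'\|.
\end{equation}
We deduce that
\begin{equation}\label{fluct}
\E|S_s-S_r|^2\le C\eps(s-r)V(y),\qquad\E|e_s|^2\le C\eps^2V(y).
\end{equation}
The first bound follows by integrating \eqref{cov}. For the second, put $\phi_r=\E[f_r(\hat Y_r)\mid\cZ,\hat Y_s]$. This variable is bounded by $2K$, so \eqref{cov} gives $\E|\phi_r|^2=\E[f_r(\hat Y_r)\cdot\phi_r]\le Ce^{-\gamma(s-r)/\eps}V(y)$. Now apply Minkowski's inequality to $e_s=\int_t^s\phi_r\,dr$.

\textbf{Step 5} (the lower bound). Put $\rho=\eps^{1/(2-\alpha)}$ and $\tau=\rho^\alpha$, so that $\eps\tau=\rho^2$ and $\eps\le\rho\le CR$. Choose $t=t_0<\dots<t_N=T$ with $t_1-t_0\le\tau$ and all other steps equal to $\tau$. On $[t_k,t_{k+1}]$ define
\[
\hat X^k_s=X^0_s+e_{t_k}+S_s-S_{t_k}.
\]
Then $d\hat X^k_s=b(\xi_s,\hat Y_s,v_s)ds+dZ^1_s$, and $\E|\hat X^k_s-X^0_s|\le C\rho V(y)$ by \eqref{fluct}. Thus \eqref{pdpp} and \eqref{mesh} give
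\begin{equation}\label{block}
\begin{aligned}
\E u^\eps(t_k,\hat X^k_{t_k},\hat Y_{t_k})\ge{}&\E\Big[u^\eps(t_{k+1},\hat X^k_{t_{k+1}},\hat Y_{t_{k+1}})-\int_{t_k}^{t_{k+1}}\bar L_s\,ds\Big]\\
&-C(t_{k+1}-t_k)\rho V(y)-o(1).
\end{aligned}
\end{equation}
For $1\le k<N$, the mismatch between consecutive blocks is
\[
D_k=\hat X^{k-1}_{t_k}-\hat X^k_{t_k}=(e_{t_{k-1}}-S_{t_{k-1}})+(S_{t_k}-e_{t_k}).
\]
Both brackets have conditional mean zero given $(\cZ,\hat Y_{t_k})$. For the second this is the definition of $e$. For the first it follows from the conditional Markov property, which gives $\E[S_{t_{k-1}}\mid\cZ,\hat Y_{t_{k-1}},\hat Y_{t_k}]=e_{t_{k-1}}$. Moreover, $\hat X^k_{t_k}=X^0_{t_k}+e_{t_k}$ is $(\cZ,\hat Y_{t_k})$-measurable, and $\E|D_k|^2\le C\rho^2V(y)$ by \eqref{fluct}. Apply \eqref{jensen} conditionally and use $r^2q(r)\le(r^2+\rho^2)q(\rho)$. We obtain
\begin{equation}\label{reset}
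\E u^\eps(t_k,\hat X^{k-1}_{t_k},\hat Y_{t_k})\ge\E u^\eps(t_k,\hat X^k_{t_k},\hat Y_{t_k})-C\rho^2V(y)\big(q(\rho)+(T-t_k)^{-1/\alpha}\big).
\end{equation}
The errors in \eqref{reset} add up to at most
\[
CV(y)\Big(\eps q(\rho)+\rho\sum_{1\le j\le T/\tau}j^{-1/\alpha}\Big)\le CV(y)R.
\]
Finally, $\hat X^0_t=x$ and $\E g(\hat X^{N-1}_T)\ge\E g(X^0_T)-C\rho V(y)$. Sum \eqref{block} and \eqref{reset} and use \eqref{near}. The number of blocks does not depend on $\varsigma$ or $\sigma$, so in the limit $u^\eps(t,x,y)\ge\bar u(t,x)-CV(y)R$. \qed

\section{The convergence rate for $\alpha_1>1$}

In this section $\alpha>1$ and $(\mathbf{A'_c})$ holds. The effective solution now has bounded second derivatives for $t<T$. However, the slow variable moves by $\eps^{1/\alpha}\gg\eps$ while the fast one relaxes, so freezing it is too costly. We estimate instead the commutator of $A$ with the averaging operator
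\[
\Pi F(x)=\int F(x,y)\,\mu^x(dy).
\]

\subsection{Averaging of Lipschitz functions}

The first and second derivatives of $Y^{x,y}_s$ in $(x,y)$ are bounded by a deterministic constant, uniformly in $s$. Indeed, they solve linear equations with bounded forcing and with matrix $\nabla_yc$, and $\langle\nabla_yc\,w,w\rangle\le-\beta|w|^2$. The next lemma, proved in Appendix A, gains one derivative on the test function.

\begin{lem}\label{meas}
For $f\in C_b^2(\R^m)$ and $x,z\in\R^n$,
\begin{align*}
|\mu^{x+z}(f)-\mu^x(f)|&\le C(|z|\wedge1)\,\|f/V\|,\\
|\mu^{x+z}(f)+\mu^{x-z}(f)-2\mu^x(f)|&\le C(|z|^2\wedge|z|)\,\|\nabla f\|.
\end{align*}
\end{lem}

\begin{lem}\label{avg2}
Let $F(x,y)$ be bounded and Lipschitz. For every control and every $s\in[t,T]$,
\[
|\E(F-\Pi F)(X_s,Y_s)|\le CV(y)\big(\eps\Lip F+e^{-\gamma(s-t)/\eps}\|F\|\big).
\]
\end{lem}

\begin{proof}
By approximation we may assume $F\in C_c^\infty$. Let $(Q_r)$ be the semigroup of \eqref{sys} with $b=0$. Put
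\[
G_r=Q_rF,\qquad\phi_r=G_r-\Pi G_r,\qquad\mathcal C_r=A\Pi G_r-\Pi AG_r.
\]
By the derivative bounds just noted, $G_r\in C_b^2$. Also, $\Pi G_r(x)=\lim_{a\to\infty}\E G_r(x,Y_a^{x,0})$ has a bounded Lipschitz gradient. The function
\[
\partial_rG_r=(A+\eps^{-1}\cL_x)G_r=Q_r(A+\eps^{-1}\cL_x)F
\]
is bounded, and so is $\cL_xG_r$. Invariance of $\mu^x$ then gives $\Pi\cL_xG_r=0$. Therefore $\partial_r\phi_r=(A+\eps^{-1}\cL_x)\phi_r+\mathcal C_r$, and Dynkin's formula yields
\begin{equation}\label{peel}
\E\phi_0(X_s,Y_s)=\phi_{s-t}(x,y)+\int_t^s\E\big[b(X_r,Y_r,v_r)\cdot\nabla_x\phi_{s-r}(X_r,Y_r)-\mathcal C_{s-r}(X_r)\big]dr.
\end{equation}

Conditioning on $Z^1$ and using \eqref{mix}, we have for bounded $f$
\begin{equation}\label{osc}
|Q_rf(x,y)-Q_rf(x,y')|\le Ce^{-\gamma r/\eps}\big(V(y)+V(y')\big)\|f\|.
\end{equation}
In particular $|\phi_r|\le Ce^{-\gamma r/\eps}V\|F\|$. By \eqref{contr}, $\|\nabla_yG_r\|\le e^{-\beta r/\eps}\Lip F$. The chain rule and variation of constants give
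\[
\nabla_xG_r=Q_r\nabla_xF+\frac1\eps\int_0^rQ_{r-a}\big[(\nabla_xc)^{\top}\nabla_yG_a\big]da.
\]
Apply \eqref{osc} to each term and decrease $\gamma$. With $N_r=e^{-\gamma r/\eps}\Lip F$, we obtain
\begin{equation}\label{mixed}
\|\nabla_yG_r\|\le N_r,\qquad|\nabla_xG_r(x,y)-\nabla_xG_r(x,y')|\le CN_r\big(V(y)+V(y')\big).
\end{equation}
By \eqref{erg}, $|\nabla\Pi G_r-\Pi\nabla_xG_r|\le C\|\nabla_yG_r\|$. Hence $|\nabla_x\phi_r|\le CN_rV$.

It remains to bound the commutator. By symmetry of $\nu$,
\begin{align*}
\mathcal C_r(x)={}&\frac12\int(\mu^{x+z}+\mu^{x-z}-2\mu^x)\big(G_r(x,\cdot)\big)\,\nu(dz)\\
&+\int(\mu^{x+z}-\mu^x)\big(G_r(x+z,\cdot)-G_r(x,\cdot)\big)\,\nu(dz).
\end{align*}
By \eqref{mixed}, the test function in the second integral differs from its value at $y=0$ by at most $CN_r|z|V$. Lemma \ref{meas} therefore bounds both integrands by $CN_r(|z|^2\wedge|z|)$. This is $\nu$-integrable because $1<\alpha<2$, so $|\mathcal C_r|\le CN_r$. Insert these bounds in \eqref{peel} and use $\E V(Y_r)\le CV(y)$ and $\int_0^\infty N_r\,dr\le C\eps\Lip F$.
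\end{proof}

\subsection{Proof of Theorem \ref{main} for $\alpha_1>1$}

Applying Lemma \ref{avg2} to $F=g$, we reduce as before to $g=g(x)\in C_b^\infty$.

\textbf{Step 1} (second derivatives). The semigroup $(P_r)$ of $A_\sigma$ satisfies
\begin{equation}\label{grad}
\|\nabla P_rf\|\le Cr^{-1/\alpha}\|f\|,\qquad0<r\le T,
\end{equation}
uniformly in $\sigma$. A spatial difference quotient $w$ of $\bar u_\sigma$ solves $\partial_tw+A_\sigma w+f=0$, where $\|w(T)\|\le C$ and $\|f(s)\|\le C(1+\|\nabla^2\bar u_\sigma(s)\|)$. Duhamel's formula gives
\[
\|\nabla^2\bar u_\sigma(t)\|\le C(T-t)^{-1/\alpha}+C\int_t^T(s-t)^{-1/\alpha}\big(1+\|\nabla^2\bar u_\sigma(s)\|\big)ds.
\]
Since $1/\alpha<1$, the singular Gr\"onwall inequality \cite[Lemma 7.1.1]{He} yields
\begin{equation}\label{C11}
\|\nabla^2\bar u_\sigma(t)\|\le C(T-t)^{-1/\alpha}.
\end{equation}

\textbf{Step 2} (verification). Put $F_s(x,y)=H(x,y,\nabla\bar u_\sigma(s,x))$. Then $\|F_s\|\le C$ and $\Lip F_s\le C(T-s)^{-1/\alpha}$. By Dynkin's formula and \eqref{visc},
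\begin{align*}
J^\eps(v)-\bar u_\sigma(t,x)={}&\E\int_t^T\big[b(X_s,Y_s,v_s)\cdot\nabla\bar u_\sigma(s,X_s)-L(X_s,Y_s,v_s)-F_s(X_s,Y_s)\big]ds\\
&+\int_t^T\E(F_s-\Pi F_s)(X_s,Y_s)\,ds-\sigma\,\E\int_t^T\Delta\bar u_\sigma(s,X_s)\,ds.
\end{align*}
By Lemma \ref{avg2} and \eqref{C11}, the second line is at most $C\eps V(y)+C\sigma$ in absolute value, uniformly in $v$. The term on the first line is nonpositive, and its supremum over $v$ is zero. To see this, take a time grid and use the control $v^*(X_r,Y_r,\nabla\bar u_\sigma(r,X_r))$ on the grid interval that starts at $r$. For fixed $\eps$ and $\sigma$, the integrand is then bounded and tends to zero in probability with the mesh. Hence $|u^\eps-\bar u_\sigma|\le C\eps V(y)+C\sigma$. Let $\sigma\to0$. \qed

\subsection{Proof of Theorem \ref{growth}}

Suppose first that $b_0,L_0,g_0\in C_b^\infty$. We check that the preceding proof gives the stated bound with a constant independent of their supremum norms.

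The bound on $\nabla\bar u_\sigma$ uses only Lipschitz constants. For \eqref{C11}, let $(P_r)$ be the semigroup of $A_\sigma+b_0\cdot\nabla$, so that $b_0$ enters $f$ only through its difference quotients. By \cite[Theorem 1.1]{Zh}, the solution of $dX_r=B_r(X_r)dr+dZ^1_r$, $X_0=x$, with $B$ of class $C^1$ in $x$, satisfies
\[
|\nabla_x\E f(X_r)|\le Ce^{\|\nabla B\|r}r^{-1/\alpha}\|f\|.
\]
Applying this conditionally on $W$, with $B_r=b_0(\cdot+\sqrt{2\sigma}W_r)$, gives \eqref{grad} and hence \eqref{C11}.

The terms $b_0\cdot\nabla\bar u_\sigma-L_0$ and $g_0$ do not depend on $y$. They cancel in $F_s-\Pi F_s$ and $g-\bar g$, and we omit them when applying Lemma \ref{avg2}. In that lemma the bound on the drift is used only in \eqref{peel}, where we now need
\[
\E\big[(1+|X_r|)V(Y_r)\big]\le C(1+|x|)V(y).
\]
We have $\sup_r|X_r|\le C(1+|x|+\sup_{r\le T}|Z^1_r|)$, which has a moment of order $(1+\alpha)/2>1$. The required bound follows from H\"older's inequality and \eqref{lyap}, after decreasing $\kappa$.

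In general, approximate $b_0,L_0,g_0$ locally uniformly by $C_b^\infty$ functions with uniformly bounded Lipschitz constants. Let $u^\eps_k$ and $\bar u_k$ be the corresponding solutions. The argument for \eqref{gron}, the bound on $\sup_r|X_r|$ and dominated convergence show that $u_k^\eps\to u^\eps$ locally uniformly in $x$ and uniformly in $(\eps,t,y)$. Letting $\eps\to0$ shows that $(\bar u_k)$ is locally uniformly Cauchy. These functions have uniformly linear growth and $\alpha>1$, so their limit $\bar u$ is a viscosity solution by stability. The estimate passes to the limit. \qed

\section{Optimality of the rates}

We prove Theorem \ref{sharp}. For $c=-y$, the invariant measure $\mu$ has characteristic function $\hat\mu(\xi)=e^{-|\xi|^{\alpha_2}/\alpha_2}$, and $\mu(\sin)=0$. For the frozen process started at $y$, we have $\E\sin Y_r=k(r)\sin(e^{-r}y)$ with $0<k(r)\le1$. The integrated stationary covariance of $\sin Y$ is thus
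\[
d=\frac12\int_0^\infty k(r)\big[\hat\mu(1-e^{-r})-\hat\mu(1+e^{-r})\big]dr\in(0,\infty).
\]
Put $S_r=\int_t^{t+r}\sin Y^\eps_s\,ds$. By \eqref{erg}, the function $\sin$ lies in the range of the generator in $L^2(\mu)$. The central limit theorem for such functions of an ergodic Markov process \cite{Bh} gives
\begin{equation}\label{clt}
S_r/\sqrt{\eps r}\ \Longrightarrow\ \mathcal N(0,2d)\qquad\text{as }r/\eps\to\infty.
\end{equation}
This holds for every starting point, since changing it from $y$ to $y'$ changes $S_r$ by at most $\eps|y-y'|$. In (ii) and (iii) we write $\rho=R(\eps)$. Then $\eps\rho^\alpha=\rho^2$, $\rho^\alpha/\eps\to\infty$ and $\eps/\rho\to0$.

\medskip
\textbf{Proof of (i).} Let $r=1-t$. The processes $S$ and $Z^1$ are independent and $|S_r|\le1$. Hence
\[
\bar u(t,0)-u^\eps(t,0,y)=e^{-r}\,\E(1-\cos S_r)\ge\tfrac13e^{-r}\,\E S_r^2.
\]
By \eqref{clt} and Fatou's lemma, $\liminf\eps^{-1}\E S_r^2\ge2dr$.

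\medskip
\textbf{Proof of (ii).} Take $r=1-t=\rho^\alpha$. From $e^{-|x|}=\pi^{-1}\int(1+\xi^2)^{-1}\cos(\xi x)\,d\xi$ and the substitution $\xi=\zeta/\rho$, we get
\[
\bar u(t,0)-u^\eps(t,0,0)=\frac\rho\pi\int_\R\frac{e^{-|\zeta|^\alpha}}{\rho^2+\zeta^2}\,\E\big[1-\cos(\zeta S_r/\rho)\big]d\zeta.
\]
The integrand is nonnegative and, by \eqref{clt}, converges to $e^{-|\zeta|^\alpha}\zeta^{-2}(1-e^{-d\zeta^2})$. Fatou's lemma gives the claim.

\medskip
\textbf{Proof of (iii).} Let $U=[-1,1]$, choose $M$ with $M^2d=11$, and put
\[
b=M\sin y+\rho^{1-\alpha}v,\qquad L=-\rho\cos(x/\rho).
\]
Then $\bar H=\rho^{1-\alpha}|p|+\rho\cos(x/\rho)$, and $\bar u$ is the value function for the dynamics $d\bar X=\rho^{1-\alpha}v\,ds+dZ^1$ with the same running cost.

Use the feedback $v=-\sin\theta$, where $\theta=\bar X/\rho$. The generator of $\theta$ is $\rho^{-\alpha}(A-\sin\theta\,\partial_\theta)$. Let $\Sigma=\E\int_0^1\sin^2\theta_s\,ds$. Dynkin's formula for $\cos\theta$ and for $\cos2\theta$ gives
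\[
\E\int_0^1\cos\theta_s\,ds=\Sigma+O(\rho^\alpha),\qquad2^\alpha(1-2\Sigma)\le4\Sigma+O(\rho^\alpha).
\]
Hence $\Sigma\ge1/6-o(1)$ and $\bar u(0,0)\ge\rho(1/6-o(1))$ as $\eps\to0$.

Now take any control in the two-scale problem. Then $X_s/\rho=(Z^1_s+MS_s)/\rho+\vartheta_s$, where $\vartheta_s=\rho^{-\alpha}\int_0^sv_r\,dr$. Let $\Theta_\eps(a,y)$ be the expectation of $\exp(iMS_{a\rho^\alpha}/\rho)$ when the fast process starts at $y$. Write $e^{i\vartheta_s}=1+i\rho^{-\alpha}\int_0^sv_re^{i\vartheta_r}dr$ and condition on $\mathcal F_r$ under the integral. With $a=(s-r)/\rho^\alpha$, this gives
\[
|\E e^{iX_s/\rho}|\le e^{-s/\rho^\alpha}+\int_0^\infty e^{-a}\sup_{r\le1}\E|\Theta_\eps(a,Y^\eps_r)|\,da.
\]
By \eqref{clt}, $\Theta_\eps(a,y)\to e^{-11a}$. The convergence is locally uniform in $y$, because $\Theta_\eps(a,\cdot)$ is $M\eps/\rho$-Lipschitz. The laws of $Y^\eps_r$ are tight by \eqref{lyap} and do not depend on the control. The integral therefore tends to $1/12$, and $u^\eps(0,0,0)\le\rho(1/12+o(1))$. Together with the lower bound on $\bar u$, this proves (iii). \qed

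\section{Concluding remarks.}

Under the assumptions of Theorem \ref{main}, the rate is governed by the slow noise alone. For $\alpha_1<1$ it equals the length $\rho$ at which the viscosity created by the fast variable balances the fractional diffusion, that is, $\eps\rho^{-2}=\rho^{-\alpha_1}$.

Several questions remain. We do not know whether the logarithm is necessary at $\alpha_1=1$, or whether $(\mathbf{A'_c})$ can be removed for $\alpha_1>1$. Section 4 uses convexity of the Hamiltonian and translation invariance of the slow noise, so it does not apply to differential games or to multiplicative noise. Finally, we have not determined the sharp rate when the parts of the data that depend on the control or on the fast variable are unbounded.

\end{document}
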